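# Random Routing Saves Synchronizations: Minimax Rates for Asynchronous Pipelines with Replicated Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized training splits a model into $P$ pipeline stages and gives each stage $M$ replicas. Synchronizing the weights of the replicas is expensive, whereas changing the route of a microbatch moves no weights. We determine how much synchronization rerouting can replace. For smooth convex stochastic objectives, we find the minimax error of replicated asynchronous pipelines up to universal constants. With fixed routes, any speedup beyond a constant over a single pipeline needs order $\sqrt{LB^2/\varepsilon}$ synchronizations, where $L$ is the smoothness of the whole model, $B$ the distance to a minimizer and $\varepsilon$ the target error. With rerouting, an $s$-fold speedup needs order $\sqrt{\min\{L,s\ell\}B^2/\varepsilon}$, and this many suffice. Here $\ell$ is the smoothness of **one stage**, which can be as small as $L/P$. A local Nesterov method with uniformly random routes attains the new rate, and no adaptive routing rule improves on it.

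## 1 Introduction

Pipeline parallelism (PP) assigns consecutive parts of a network to different devices. To use more devices, systems such as SWARM [16] keep several replicas of every stage and send each microbatch through a changing choice of replicas. Activations travel along these routes at every step. Weights are exchanged only occasionally, since they are much larger.

Ajanthan et al. [1] proposed a Nesterov look-ahead for the stale gradients of an asynchronous pipeline. In their last experiment, SWARM workers run this method locally between synchronizations, and it outperforms synchronous SWARM. Their analysis concerns one deterministic sequence with a fixed delay, and they leave replicated stages to future work. Kolehmainen et al. [10] later hypothesized that random routing itself reduces the need to synchronize.

Existing theory gives reason for doubt. Woodworth et al. [18] proved that, for smooth convex objectives, local updates with periodic communication cannot improve by more than logarithms on the better of two simple methods. One is synchronous minibatching, and the other ignores all replicas but one.

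We show that rerouting breaks this barrier. On a fixed route, the deviations of the stages from their averages can reinforce one another. On a random route they are independent, so their cost depends only on the curvature within a stage. Momentum makes these deviations change slowly, which allows acceleration to survive them.

The paper makes three contributions.

- We prove that a local Nesterov method with random routes has a synchronization cost that depends on $\ell$ and not on $L$ (Theorem 1). It never flushes the pipeline during training and discards no gradient.
- We prove matching lower bounds for all randomized algorithms and all routing rules. This gives the minimax error up to universal constants (Theorem 2).
- We deduce that rerouting can reduce the error by a factor of order $P^{1/3}$ relative to every synchronous method and every fixed-route method. We also find the number of synchronizations required for a given speedup (Corollary 1).

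## 2 Preliminaries

We describe the objective and the replicated pipeline, and then recall the delayed Nesterov iteration that we use. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $[M]=\{1,\dots,M\}$.

### 2.1 Problem Setup

The weights are $w=(w_1,\dots,w_P)\in(\mathbb R^d)^P$, and $\nabla_i$ is the gradient with respect to $w_i$. We assume the following.

1. The objective $f$ is convex, with minimum $f^*$ attained at some $w^*$ with $\|w^*\|\le B$.
2. The gradient $\nabla f$ is $L$-Lipschitz. Each $\nabla_i f$ is $\ell$-Lipschitz in $w_i$ when the other blocks are held fixed.
3. An oracle returns $g(w,\xi)$, with $\mathbb E g(w,\xi)=\nabla f(w)$ and $\mathbb E\|g(w,\xi)-\nabla f(w)\|^2\le\sigma^2$.

We may assume $\ell\le L\le P\ell$. Indeed, a displacement is the average of $P$ single-block displacements scaled by $P$, so convexity and stage smoothness imply $P\ell$-smoothness.

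For example, a linearized network with objective $\frac12\|\sum_iX_iw_i-y\|^2$ has $\ell=\max_i\|X_iX_i^\top\|$ and $L=\|\sum_iX_iX_i^\top\|$. Thus $L\asymp P\ell$ when the stage kernels share a leading eigenvector and have comparable norms.

### 2.2 Replicated Pipelines

Every stage has $M$ workers. Training lasts $T=KR$ steps, divided into $R$ rounds of $K\ge P$ steps.

Each step launches $M$ microbatches. Their routes are given by permutations $\pi_1,\dots,\pi_P$ of $[M]$: microbatch $m$ visits worker $\pi_i(m)$ of stage $i$. Worker $(i,j)$ supplies weights $y_{ij}\in\mathbb R^d$. For each $m$, the oracle is called with a fresh independent sample at
$$\big(y_{1,\pi_1(m)},\dots,y_{P,\pi_P(m)}\big).$$
Each worker on the route receives its own block of the answer. As in PipeDream [12], stage $i$ has delay $\tau_i=P-i$, so a block from step $t$ arrives at the end of step $t+\tau_i$.

At the end of a round the workers *synchronize*: all blocks received so far become known to everyone. The last synchronization waits for the outstanding blocks and produces the output $\hat w$. Weights and output may be arbitrary measurable functions of the available blocks, the routes and a shared random seed.

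We compare three classes of algorithms.

- **Synchronous:** the weights use only gradient blocks that have been synchronized.
- **Fixed routes:** local updates are allowed, but the routes are constant within each round.
- **Free routes:** local updates are allowed, and the routes may change adaptively at every step.

The minimax error of a class is $\mathcal E=\sup_d\inf_{\text{algorithm}}\sup_{f,g}\big(\mathbb Ef(\hat w)-f^*\big)$.

### 2.3 Nesterov Method with a One-Period Delay

Following PipeDream-2BW [13], divide the steps into $N$ *periods* of $b\ge P$ steps. In period $n$ a worker supplies the same weights $y_n$ at every step. Let $g_n$ be the average of the resulting $b$ gradient blocks. It is available by the end of period $n+1$.

Starting from $x_{-1}=x_0=v_{-1}=v_0=0$, the worker computes
$$
\begin{aligned}
y_n&=x_{n-2}+\gamma_{n-1}(1+\gamma_n)\,v_{n-2},\\
v_n&=\gamma_nv_{n-1}-\eta_ng_n,\qquad x_n=x_{n-1}+v_n.
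\end{aligned}\tag{1}
$$
Here $\gamma_0=\gamma_1=0$, $\gamma_n=\frac{n-2}{n+1}$ for $n\ge2$, and $\eta_n=\frac{2n}{n+1}\eta$. The first line corrects the delay in weight space, as advocated in [1]. This particular look-ahead, and its analysis for a fixed objective, are due to Kluger, Attia and Koren [9].

## 3 Method

We run (1) on every worker and randomize the routes. We first bound the error of this method and then show that, together with the two simple methods, it is optimal.

### 3.1 Nesterov Method with Random Routing

Let each round contain $H$ periods, so that $K=Hb$ and $N=HR$.

1. At every step, draw $\pi_1,\dots,\pi_P$ independently and uniformly.
2. At the end of period $n+1$, each worker computes its own $(x_n,v_n)$ by (1).
3. If that period ends a round, replace $(x_n,v_n)$ by its average over the workers of the stage.
4. Output the stage averages of $x_N$.

For an array $y=(y_{ij})$ with one vector per worker, write
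$$\bar y_i=\frac1M\sum_jy_{ij},\qquad y^\perp_{ij}=y_{ij}-\bar y_i,\qquad \|y\|_M^2=\frac1M\sum_{i,j}\|y_{ij}\|^2 .$$
From now on $x_n,v_n,y_n,g_n$ denote such arrays, and the output is $\bar x_N$.

**Routing as smoothing.** Let $\delta$ be an array with $\bar\delta=0$. For $J$ uniform on $[M]^P$, put $\delta_J=(\delta_{1J_1},\dots,\delta_{PJ_P})$ and
$$F_\delta(w)=\mathbb E\,f(w+\delta_J).$$
This is the expected loss of a random route when the replicas have averages $w$ and deviations $\delta$.

**Proposition 1.** *Let $\bar\delta=\bar\delta'=0$, fix $w$, and set $q_{ij}=\mathbb E[\nabla_if(w+\delta_J)\mid J_i=j]$. Then:*

*(a) $\|q^\perp\|_M\le\ell\|\delta\|_M$.*

*(b) $|F_\delta(w)-F_{\delta'}(w)|\le\frac\ell2\big(\|\delta\|_M+\|\delta'\|_M\big)\|\delta-\delta'\|_M$.*

*(c) $F_\delta$ is convex and $L$-smooth, and $f\le F_\delta\le f+\frac\ell2\|\delta\|_M^2$.*

*(d) $\mathbb E\|\nabla f(w+\delta_J)-\nabla f(w)\|^2\le L\ell\|\delta\|_M^2$.*

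*Parts (a) and (b) do not need convexity.*

*Proof idea.* All replicas of a stage see the same distribution of partners. Their expected gradients are therefore values of a single $\ell$-Lipschitz map. See Appendix A.1.

**Convergence analysis.** The proposition lets us charge disagreement at the rate $\ell$ throughout.

**Theorem 1.** *Suppose $P$ divides $K$. Take $b=P$ and $\eta=\alpha/N^2$, where*
$$\alpha=\min\Big\{\frac{N^2}{36L},\ \frac{R^2}{16\ell},\ \frac{B\sqrt{MT}}{\sigma},\ \frac16\Big(\frac{B^2TR^2}{\ell\sigma^2}\Big)^{1/3}\Big\}.$$
*Then*
$$\mathbb Ef(\bar x_N)-f^*\le\frac{36LP^2B^2}{T^2}+\frac{2\sigma B}{\sqrt{MT}}+\frac{16\ell B^2}{R^2}+12\Big(\frac{\ell\sigma^2B^4}{TR^2}\Big)^{1/3}.$$

*Proof idea.* The averages follow (1) on the changing objectives $F_{y_n^\perp}$. Treating the change as an oracle error would charge $\ell\|y_n^\perp\|_M^2$ in every period [4]. We charge only the difference between consecutive objectives. Momentum keeps these differences small, so that a whole round costs about as much as one such error. See Appendices A.2 and A.3.

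**Implementation details.** A worker stores a constant number of vectors and synchronizes two of them, only within its own stage. Two weight versions suffice for exact backpropagation. If weights cannot be stashed and $K\ge2P$, hold each $y_n$ for $2P$ steps and use the first $P$ gradients. These return before the weights change, and only the constants in the bound are affected.

### 3.2 Minimax Rates

Our main result identifies the optimal error in each class.

**Theorem 2.** *For all $M,P,R\ge1$, $K\ge P$, $B,\sigma>0$ and $0<\ell\le L\le P\ell$,*
$$\mathcal E\asymp\min\Big\{LB^2,\ \frac{LP^2B^2}{T^2}+\frac{\sigma B}{\sqrt{MT}}+S\Big\},$$
*where the cost $S$ of infrequent synchronization is as follows.*

| Class | $S$ |
|---|---|
| Synchronous | $\dfrac{LB^2}{R^2}$ |
| Fixed routes | $\min\Big\{\dfrac{LB^2}{R^2},\ \dfrac{\sigma B}{\sqrt T}\Big\}$ |
| Free routes | $\min\Big\{\dfrac{LB^2}{R^2},\ \dfrac{\sigma B}{\sqrt T},\ \Big(\dfrac{\ell\sigma^2B^4}{TR^2}\Big)^{1/3}\Big\}$ |

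*The lower bounds remain valid if all workers can also read an arbitrarily chosen string of bits whose length does not depend on $d$.*

*Proof idea.* We hide a chain of links in $s$ stages. A route can reveal the next link only after learning more than half of the directions of the present link, and each microbatch reveals at most one direction. The $s$ relevant workers on a route have seen at most $sK$ microbatches in the current round. Links with $2sK$ directions therefore force one synchronization per link. This gives error of order $\min\{\sigma B/\sqrt{sT},\ \min(L,s\ell)B^2/R^2\}$, and we optimize over $s$. See Appendices A.4–A.6.

The first two rows are pipeline versions of known rates and serve as baselines. The third row is the main contribution. The extra bits in the theorem cover scheduling messages, loss values and finite-precision activations whose size does not grow with $d$.

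To see the separation, take $L=P\ell$, $M\ge P$, $K\ge P^2$ and $\sigma B/\sqrt T=LB^2/R^2=\varepsilon$. The first two classes have minimax error of order $\varepsilon$. With free routes it is of order $\varepsilon P^{-1/3}$.

A single pipeline needs order $sT$ steps to reach statistical error $\sigma B/\sqrt{sT}$. Reaching this error in $T$ steps is therefore an $s$-fold speedup.

**Corollary 1.** *Let $1\le s\le M$ and $\varepsilon=\sigma B/\sqrt{sT}$, and suppose $\varepsilon\ge LP^2B^2/T^2$. Free routes achieve error $O(\varepsilon)$ whenever*
$$R\ge R_s:=\sqrt{\min\{L,s\ell\}\,B^2/\varepsilon}.$$
*Conversely, fix $C\ge1$ and let $s$ exceed a constant depending only on $C$. Then worst-case error at most $C\varepsilon$ requires $R=\Omega_C(R_s)$ with free routes, and $R=\Omega_C(\sqrt{LB^2/\varepsilon})$ with fixed routes.*

*Proof.* The entries of the last row are $LB^2/R^2$, $\sqrt s\,\varepsilon$ and $(s\ell B^2\varepsilon^2/R^2)^{1/3}$. If $R\ge R_s$, the first or the third is at most $\varepsilon$. For the converse, $\mathcal E\gtrsim S$ because $S\le LB^2$. When $s$ is large, the second entry is too large, so another entry of the relevant row must be $O(C\varepsilon)$. ∎

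With fixed routes, speedup is thus all or nothing. With free routes, it grows as $\varepsilon R^2/(\ell B^2)$ until it reaches $\min\{M,L/\ell\}$. When $L=P\ell$ and $M\le P$, full linear speedup takes a factor of order $\sqrt{P/M}$ fewer synchronizations.

### 3.3 Non-Convex Version

Part of the upper-bound argument does not use convexity.

**Proposition 2.** *Replace assumption 1 by $f(0)-\inf f\le\Delta$. Assume that $\ell\le L\le P\ell$ and that $P$ divides $K$. Run the method with $b=P$, $\gamma_n=0$ and a suitable constant $\eta_n=\eta$. Then*
$$\frac1N\sum_{n=0}^{N-1}\mathbb E\|\nabla f(\bar x_n)\|^2\lesssim\frac{LP\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{MT}}+\frac{\ell\Delta}{R}+\Big(\frac{L\ell\sigma^2\Delta^2}{TR}\Big)^{1/3}.$$

The proof is in Appendix A.7. If $\varepsilon$ denotes the second term, the last two terms are at most $\varepsilon$ once $R\ge M\ell\Delta/\varepsilon$. The usual minibatch guarantee asks for $R\gtrsim L\Delta/\varepsilon$. We do not prove a matching non-convex lower bound.

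## 4 Related Work

**Local data parallel methods.** Local SGD [17] and its accelerated version by Yuan and Ma [20] average complete models periodically. The convex bound in [20] contains, up to logarithms, our cube-root term with $L$ in place of $\ell$. That term is a weighted geometric mean of $LB^2/R^2$ and $\sigma B/\sqrt T$, so it cannot improve on both.

Woodworth et al. [18] showed that the minibatch and single-machine versions of Lan's method [11] are together optimal up to a factor $\log^2M$, and conjectured that this factor is unnecessary. At $P=1$, our second row is their rate without the logarithm. The delay and statistical terms are also familiar [19]. We derive all of these from one construction so that they hold in our model.

**Pipeline parallel methods.** Theory for a single pipeline includes the complexity bounds of Colin et al. [3] and the PipeDream analysis of Ilin and Richtárik [8]. Acceleration under delay is studied in [6, 9]. SWARM [16] uses stochastic wiring to balance load and tolerate failures. NoLoCo [10] routes by random permutations, tests their effect empirically, and analyzes its outer optimizer on a quadratic model. AsyncMesh [2] combines asynchronous PP with sparse weight averaging. We know of no earlier proof that routing improves an optimization rate, and of no earlier lower bound that captures its effect.

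**Proof techniques.** That independent block perturbations see only block curvature is familiar from parallel coordinate descent [15]. Our hard instance builds on Nemirovski's shifted maximum [14], its local smoothing [7], and a norm term that controls large queries [5]. We add wide links, a norm term whose gradient does not transmit weights between stages, and a count of what each route can know.

## 5 Conclusion

We determined the minimax error of asynchronous pipelines with replicated stages for smooth convex objectives. Rerouting creates a regime in which local updates beat both synchronous training and a single pipeline. In that regime, a Nesterov method with uniformly random routes is optimal. The gain requires $\ell\ll L$. Our model assumes equal worker speeds and a common data distribution, and the lower bounds use large dimension. Unequal workers and the sharp non-convex rate remain open.

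## A Theoretical Analysis

Sections A.1–A.3 prove the convex upper bounds, Sections A.4–A.6 prove the lower bounds, and Section A.7 treats non-convex objectives.

### A.1 Routing as Smoothing

*Proof of Proposition 1.* (a) Let $\psi_i(x)$ be the expectation of $\nabla_if$ at the point whose $i$th block is $w_i+x$ and whose other blocks are $w_k+\delta_{kJ_k}$. This map is $\ell$-Lipschitz. The coordinates of $J$ are independent, so $q_{ij}=\psi_i(\delta_{ij})$. Since the mean minimizes the sum of squared distances,
$$\sum_j\|q_{ij}-\bar q_i\|^2\le\sum_j\|\psi_i(\delta_{ij})-\psi_i(0)\|^2\le\ell^2\sum_j\|\delta_{ij}\|^2 .$$
Summing over $i$ proves (a).

(b) Put $\delta^\lambda=(1-\lambda)\delta'+\lambda\delta$, and let $q^\lambda$ be the corresponding array of expected gradients. Then
$$\frac{d}{d\lambda}F_{\delta^\lambda}(w)=\frac1M\sum_{i,j}\langle q^\lambda_{ij},\delta_{ij}-\delta'_{ij}\rangle .$$
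Since $\delta-\delta'$ has zero stage averages, we may replace $q^\lambda$ by $(q^\lambda)^\perp$. By (a), the derivative is at most $\ell\|\delta^\lambda\|_M\|\delta-\delta'\|_M$ in absolute value. Now use $\|\delta^\lambda\|_M\le(1-\lambda)\|\delta'\|_M+\lambda\|\delta\|_M$ and integrate over $[0,1]$.

(c) Averaging translates preserves convexity and smoothness. The lower bound is Jensen's inequality, and the upper bound is (b) with $\delta'=0$.

(d) Convexity and $L$-smoothness give
$$\|\nabla f(w+\delta_J)-\nabla f(w)\|^2\le2L\big(f(w+\delta_J)-f(w)-\langle\nabla f(w),\delta_J\rangle\big).$$
Take expectations and apply (c). ∎

Write $\delta_n=y_n^\perp$ and $F_n=F_{\delta_n}$. Let $q_n$ be the array of Proposition 1 for $(w,\delta)=(\bar y_n,\delta_n)$, so that $\bar q_n=\nabla F_n(\bar y_n)$. Put $e_n=\bar g_n-\bar q_n$. Let $\mathbb E_n$ denote expectation given the routes and samples of all periods before $n$. All iterates have finite second moments, by induction.

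**Lemma 1.** *We have $\mathbb E_ng_n=q_n$ and*
$$\mathbb E_n\|g_n-q_n\|_M^2\le\frac{\sigma^2}{b}+\ell^2\|\delta_n\|_M^2,\qquad \mathbb E_n\|e_n\|^2\le\frac{\sigma^2}{Mb}+\ell^2\|\delta_n\|_M^2 .$$

*Proof.* Consider one step of the period. The partners of any worker are independent and uniform, so the array of returned blocks has mean $q_n$.

This array rearranges the blocks of the $M$ oracle answers $g^{(1)},\dots,g^{(M)}$. A variance is at most the second moment about any fixed point. The variance of the array in $\|\cdot\|_M$ is therefore at most
$$\frac1M\sum_m\mathbb E_n\|g^{(m)}-\nabla f(\bar y_n)\|^2\le\sigma^2+L\ell\|\delta_n\|_M^2,$$
by Proposition 1(d).

Given the routes, the $M$ oracle errors are independent and centered. By Jensen's inequality and Proposition 1(d), the average of the answers has second moment about $\nabla f(\bar y_n)$ at most $\sigma^2/M+L\ell\|\delta_n\|_M^2$.

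The $b$ steps of the period are conditionally independent, so averaging them divides both variances by $b$. Finally, $L/b\le\ell$. ∎

### A.2 Acceleration on a Changing Objective

For a random array $X$, let $\operatorname{rms}(X)=(\mathbb E\|X\|_M^2)^{1/2}$. Define
$$D=\max_{n\le N}\operatorname{rms}(\delta_n),\qquad \omega_n=\tfrac\ell2\big(\|\delta_n\|_M+\|\delta_{n-1}\|_M\big)\|\delta_n-\delta_{n-1}\|_M .$$
The next lemma extends the telescoping argument of [9, 11] to the objectives $F_n$.

**Lemma 2.** *If $\eta\le1/(36L)$, then*
$$\mathbb Ef(\bar x_N)-f^*\le\frac{B^2}{\eta N^2}+\frac{\eta N\sigma^2}{Mb}+\eta N\ell^2D^2+\frac\ell2D^2+\sum_{n=2}^N\mathbb E\omega_n .$$

*Proof.* Synchronization preserves stage averages, so the averages obey (1). Put $A_n=n(n+1)/2$ and $z_n=\bar x_{n-1}+\frac{n+1}2\bar v_n$. Let $u_n=z_n-z_{n-1}$, with $z_0=u_0=0$. Substitution in (1) gives, for $n\ge1$,
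$$u_n=-\eta n\bar g_n,\qquad A_n\bar x_n=A_{n-1}\bar x_{n-1}+nz_n,$$
$$\bar x_n-\bar y_n=\frac{2}{n+1}u_n+\frac{2(1+\gamma_n)}{n}u_{n-1}.$$
For $n\ge2$, the last coefficient is at most $4/(n+1)$. Hence
$$\sum_{n=1}^NA_n\|\bar x_n-\bar y_n\|^2\le2\sum_{n=1}^N\big(\|u_n\|+2\|u_{n-1}\|\big)^2\le18\sum_{n=1}^N\|u_n\|^2.\tag{2}$$

By smoothness, $F_n(\bar x_n)$ is at most the tangent of $F_n$ at $\bar y_n$ plus $\frac L2\|\bar x_n-\bar y_n\|^2$. By convexity, this tangent lies below $F_n$ at $\bar x_{n-1}$ and at $w^*$. Therefore
$$A_nF_n(\bar x_n)\le A_{n-1}F_n(\bar x_{n-1})+nF_n(w^*)+n\langle\bar q_n,z_n-w^*\rangle+\frac{LA_n}2\|\bar x_n-\bar y_n\|^2.\tag{3}$$
Write $\bar q_n=\bar g_n-e_n$. The three-point identity and Young's inequality give
$$n\langle\bar q_n,z_n-w^*\rangle\le\frac{\|z_{n-1}-w^*\|^2-\|z_n-w^*\|^2}{2\eta}-\frac{\|u_n\|^2}{4\eta}+\eta n^2\|e_n\|^2-n\langle e_n,z_{n-1}-w^*\rangle .$$
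The last term has mean zero.

Proposition 1 gives $F_n\le F_{n-1}+\omega_n$, $F_n(w^*)\le f^*+\frac\ell2\|\delta_n\|_M^2$ and $F_N\ge f$. Now sum (3). By (2) and $9L\le1/(4\eta)$, the terms in $\|u_n\|^2$ have a nonpositive total. We obtain
$$A_N\big(\mathbb Ef(\bar x_N)-f^*\big)\le\frac{B^2}{2\eta}+\eta\sum_{n=1}^Nn^2\,\mathbb E\|e_n\|^2+A_N\frac\ell2D^2+A_N\sum_{n=2}^N\mathbb E\omega_n .$$
Divide by $A_N$, and use Lemma 1 and $\sum_{n\le N}n^2\le NA_N$. ∎

### A.3 Convergence Analysis

*Proof of Theorem 1.* Call $n\ge-1$ a *reset* if $H$ divides $n+1$. At a reset, $x_n^\perp=v_n^\perp=0$. Let $V=\max_n\operatorname{rms}(v_n^\perp)$.

Every index is at most $H-1$ past a reset, so $\operatorname{rms}(x_n^\perp)\le(H-1)V$. The look-ahead coefficient in (1) lies in $[0,2]$. Thus
$$D\le(H+1)V\le2HV.\tag{4}$$

Unrolling (1) to the last reset expresses $-v_n^\perp$ as a combination of at most $H$ arrays $g_k^\perp$, with deterministic coefficients in $[0,2\eta]$. Split $g_k^\perp=q_k^\perp+(g_k-q_k)^\perp$. The first part has rms at most $\ell D$, by Proposition 1(a). The second parts are martingale differences with rms at most $\sigma/\sqrt b+\ell D$, by Lemma 1. Therefore
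$$V\le2\eta\Big(H\ell D+\sqrt H\big(\sigma/\sqrt b+\ell D\big)\Big)\le8\eta\ell H^2V+2\eta\sigma\sqrt{H/b}.$$
The condition $\alpha\le R^2/(16\ell)$ means $\eta\ell H^2\le1/16$. Hence
$$V\le4\eta\sigma\sqrt{H/b}.\tag{5}$$

Next we bound $\mathbb E\omega_n$ for $2\le n\le N$. If $n-2$ is not a reset, then $x_{n-2}^\perp-x_{n-3}^\perp=v_{n-2}^\perp$. In that case $\operatorname{rms}(\delta_n-\delta_{n-1})\le5V$, and Cauchy–Schwarz gives $\mathbb E\omega_n\le5\ell DV$. For the remaining $R-1$ values of $n$ we have $\delta_n=0$, so $\mathbb E\omega_n\le\ell D^2/2$.

By (4), the last three terms in Lemma 2 total at most
$$\eta N\ell^2D^2+\frac{R\ell}2D^2+5N\ell DV\le\Big(\frac14+2+10\Big)NH\ell V^2\le13NH\ell V^2 .$$
Insert (5), $\eta=\alpha/N^2$, $T=Nb$ and $N=HR$. This yields
$$\mathbb Ef(\bar x_N)-f^*\le\frac{B^2}{\alpha}+\frac{\alpha\sigma^2}{MT}+\frac{208\,\ell\alpha^2\sigma^2}{TR^2}.$$
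Bounding $1/\alpha$ by the sum of the reciprocals of its four defining terms completes the proof. ∎

*Proof of the upper bounds in Theorem 2.* We may assume that $P$ divides $K$, by using only $P\lfloor K/P\rfloor\ge K/2$ steps of each round. The output $0$ has error at most $LB^2/2$.

If every $\delta_n$ vanishes, the routes are irrelevant and can be fixed. Lemma 2 with $\eta=\min\{1/(36L),\,B\sqrt{MT}/(\sigma N^2)\}$ then gives error at most $36LB^2/N^2+2\sigma B/\sqrt{MT}$. This applies in two cases.

- With $b=K$ and $H=1$, the method is synchronous and has error $O(LB^2/R^2+\sigma B/\sqrt{MT})$.
- With $b=P$ on a single pipeline, it has error $O(LP^2B^2/T^2+\sigma B/\sqrt T)$.

These prove the first two rows. For the third, put
$$\varepsilon_\ell=\ell B^2/R^2,\qquad\varepsilon_\sigma=\sigma B/\sqrt T .$$
The cube-root term equals $\varepsilon_\ell^{1/3}\varepsilon_\sigma^{2/3}$. If it is the smallest entry of the row, then $\varepsilon_\ell\le\varepsilon_\sigma$. It then dominates $\varepsilon_\ell$, and Theorem 1 gives the claim. Otherwise one of the two methods above does. ∎

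### A.4 The Hard Objective

Fix positive integers $s\le P$, $Q$, $W$ and $\nu$. Set
$$L_s=\min\{L,s\ell\},\qquad\rho=\frac{B}{24Q^{3/2}},\qquad G=\min\Big\{\sigma\sqrt{\nu/W},\ \frac{L_s\rho}3\Big\}.$$
There are $Q$ *links*, each with $2W$ *directions*. For $a=(k,c)\in[Q]\times[2W]$, let $\phi_a\in\mathbb R^d$ be orthonormal vectors. Define
$$U(w)=\frac1{\sqrt s}\sum_{i\le s}w_i,\qquad\zeta_a(w)=\langle\phi_a,U(w)\rangle,$$
$$\zeta_0(w)=\frac1{\sqrt s}\sum_{i\le s}\Big(\sqrt{\|w_i\|^2+s\rho^2}-\rho\sqrt s\Big).$$
With $\theta_k=4(2Q-k)\rho$, let
$$h_0(\zeta)=G\max\Big\{0,\ \ \zeta_0-B,\ \ \max_{k\in[Q]}\ \max_{I\subset[2W],\,|I|=W}\Big(\theta_k-\frac1{2\sqrt W}\sum_{c\in I}\zeta_{k,c}\Big)\Big\}.$$
We call $G(\zeta_0-B)$ the *wall*. Every affine piece of $h_0$ is $G$-Lipschitz. Finally, define
$$h(\zeta)=\min_{\zeta'}\Big\{h_0(\zeta')+\frac G{2\rho}\|\zeta-\zeta'\|^2\Big\},\qquad f(w)=h(\zeta(w)).$$
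This objective is itself a pipeline. Each of the first $s$ stages adds its contribution to an activation $\zeta\in\mathbb R^{2WQ+1}$, and $h$ is the loss.

We use the standard properties of the Moreau envelope. The function $h$ is convex, nonnegative and $(G/\rho)$-smooth, and $h_0-G\rho/2\le h\le h_0$. Moreover, $\nabla h(\zeta)\in\partial h_0(\zeta')$ for some $\zeta'$ within distance $\rho$ of $\zeta$. Consequently:

> (L) $\nabla h(\zeta)$ is a convex combination of the slopes of those pieces whose value at $\zeta$ is at least $h_0(\zeta)-2G\rho$.

**The objective is admissible.** By (L), $0\le\partial_0h\le G$. Since $\zeta_0$ is convex and the other coordinates are linear, $f$ is convex.

The Jacobian of $\zeta(\cdot)$ has norm at most $\sqrt2$, and its restriction to one block has norm at most $\sqrt{2/s}$. Also, $\nabla\zeta_0$ is $1/(s\rho)$-Lipschitz. By the chain rule, $\nabla f$ is Lipschitz with constant $3G/\rho\le L$, and $\nabla_if$ is Lipschitz in $w_i$ with constant $3G/(s\rho)\le\ell$.

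Let $w_i^*=B(2WQs)^{-1/2}\sum_a\phi_a$ for $i\le s$, and $w_i^*=0$ otherwise. Then $\|w^*\|=B$ and $\zeta_0(w^*)\le B$. For every $k$ and $I$,
$$\frac1{2\sqrt W}\sum_{c\in I}\zeta_{k,c}(w^*)=\frac B{2\sqrt{2Q}}\ge\frac B{3\sqrt Q}\ge\theta_k .$$
Hence $f(w^*)=0=f^*$.

**The oracle.** By (L), the numbers
$$p_0(w)=\frac{\partial_0h(\zeta(w))}{G},\qquad p_a(w)=-\frac{2\,\partial_ah(\zeta(w))}{G\sqrt W}$$
are nonnegative and sum to at most one. Draw the *label* $0$ with probability $p_0$, the label $a$ with probability $p_a$, and the label $\varnothing$ otherwise. Assign to these labels the respective vectors
$$G\nabla\zeta_0(w),\qquad-\tfrac12G\sqrt W\,\nabla\zeta_a(w),\qquad0 .$$
The resulting vector has mean $\nabla f(w)$ and norm at most $G\sqrt W$. The oracle returns the average of $\nu$ independent draws, so its variance is at most $G^2W/\nu\le\sigma^2$.

Because $\zeta_0$ is a sum over stages, the oracle has the following property.

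> (O) Given the labels, block $i$ of the answer depends only on $w_i$ and on the directions named by those labels.

Put $\kappa=\rho/(3sB\sqrt W)$. Call $w$ *blind* to a direction $a$ if $|\zeta_a(w)|\le\kappa\|U(w)\|$.

**Lemma 3.** *If $w$ is blind to at least $W$ directions of link $k$, then $f(w)\ge GB/(8\sqrt Q)$. If $w$ is also blind to all directions of later links, then $p_a(w)=0$ for every $a$ in a later link.*

*Proof.* Write $U=U(w)$, and first suppose $\|U\|>3sB$. We have $\zeta_0\ge\|U\|-s\rho$, while every link piece is at most $G(B/3+\|U\|/2)$. Since $\rho\le B/24$, the wall exceeds every link piece by more than
$$G\Big(\frac{3sB}2-\frac{sB}{24}-\frac{4B}3\Big)\ge\frac{GB}8\ge3G\rho .$$
By (L), $p_a(w)=0$ for every direction $a$. The wall is also at least $GB$, so $f(w)\ge GB-G\rho/2\ge GB/8$.

Now suppose $\|U\|\le3sB$. Then $|\zeta_a|\le\rho/\sqrt W$ whenever $w$ is blind to $a$. Some piece of link $k$ is therefore at least $G(\theta_k-\rho/2)$, and
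$$f(w)\ge G(\theta_k-\rho)\ge3QG\rho=\frac{GB}{8\sqrt Q}.$$
Under the second hypothesis, every piece of a later link is at most $G(\theta_k-4\rho+\rho/2)$. This is at least $3G\rho$ below $h_0(\zeta)$, so (L) excludes all such pieces. ∎

### A.5 What a Route Can Know

Fix an algorithm in dimension $d=2WQd_0$. Give each $\phi_a$ its own set of $d_0$ coordinates, and fill them with independent uniform signs divided by $\sqrt{d_0}$. The directions are then orthonormal and independent.

A *transcript* lists all routes, all oracle labels, and the extra bits allowed in Theorem 2. The number $Z$ of possible transcripts is finite and does not depend on $d_0$.

Given a transcript, say that a worker *knows* a direction at a given step if that direction labels either

- a microbatch of an earlier round, or
- a microbatch of the current round whose gradient block this worker has already received.

For synchronous algorithms, omit the second case. A microbatch knows whatever is known to any of its workers in stages $1,\dots,s$. The output knows every direction that occurs as a label.

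**Lemma 4.** *If $d_0$ is large enough, the following holds for each seed with probability at least $1/2$ over the directions. In every possible run, the query point of each microbatch and the output are blind to all directions that they do not know.*

*Proof.* Fix the seed and an arbitrary transcript. For any choice of directions, *replay* the algorithm: take the routes, extra bits and labels from the transcript, and compute the weights and gradient blocks by their defining rules. This is well defined whether or not the transcript could actually occur.

By (O) and induction over steps, the replayed weights of a worker are a function only of the directions it knows. The same holds for the value of $U$ at each microbatch and at the output. For a fixed transcript, the known sets are deterministic. Thus each such $U$ is independent of every $\phi_a$ that it does not know, and Hoeffding's inequality gives
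$$\Pr\big(|\langle\phi_a,U\rangle|>\kappa\|U\|\big)\le2e^{-d_0\kappa^2/2}.$$
Take a union bound over the $Z$ transcripts, the $MT+1$ points and the $2WQ$ directions. For large $d_0$ the total is at most $1/2$.

Every actual run equals the replay of its own transcript, however its routes and extra bits were chosen. This proves the lemma. ∎

On the event of Lemma 4, Lemma 3 gives the following rule.

> (P) If a microbatch knows at most $W$ directions of link $k$ and none of any later link, then all directions among its labels lie in links $1,\dots,k$.

Suppose that, on this event, the output always knows at most $W$ directions of link $Q$. Its error is then at least $GB/(8\sqrt Q)$. The error is nonnegative in any case. Averaging over the seed and the directions shows that some fixed choice of directions satisfies
$$\mathbb Ef(\hat w)-f^*\ge\frac{GB}{16\sqrt Q}=\frac1{16}\min\Big\{\sigma B\sqrt{\frac{\nu}{WQ}},\ \frac{L_sB^2}{72Q^2}\Big\}.\tag{6}$$

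### A.6 Lower Bounds

*Proof of the lower bounds in Theorem 2.* We apply (6) with five choices of parameters.

**Free routes.** Take $\nu=1$, $W=sK$ and $Q=R+1$. We claim that all directions drawn in round $k$ lie in links $1,\dots,k$.

We argue by induction over steps. Consider a microbatch of round $k$. By the induction hypothesis, it knows no direction beyond link $k$, and every direction of link $k$ that it knows was drawn in the current round. Each of its $s$ relevant workers has received at most $K$ labels from this round. It therefore knows at most $sK=W$ directions of link $k$, and (P) proves the claim.

The output thus knows no direction of link $Q$. Since $Q\le2R$, (6) gives
$$\mathcal E\gtrsim\min\Big\{\frac{\varepsilon_\sigma}{\sqrt s},\ s\varepsilon_\ell,\ \frac{LB^2}{R^2}\Big\}\qquad\text{for every }s\in[P].\tag{7}$$
Let $S$ be the quantity in the third row of Theorem 2, and choose $s=\lceil S/\varepsilon_\ell\rceil$. This is allowed because $S/\varepsilon_\ell\le L/\ell\le P$. The last two entries in (7) are at least $S$. If $s=1$, so is the first. Otherwise $s\le2S/\varepsilon_\ell$, and $S^3\le\varepsilon_\ell\varepsilon_\sigma^2$ gives $\varepsilon_\sigma/\sqrt s\ge S/\sqrt2$. Hence $\mathcal E\gtrsim S$.

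**Fixed routes.** Take $s=P$, $\nu=1$, $W=K$ and $Q=R+1$. Within a round, all workers on a route process the same $K$ microbatches. Together they receive at most $K$ distinct labels from that round. The same induction applies, and (6) gives
$$\mathcal E\gtrsim\min\{\sigma B/\sqrt T,\ LB^2/R^2\}.$$

**Synchronous algorithms.** Take $s=P$, $W=1$ and $Q=R+1$. Choose $\nu$ so large that the second entry in (6) is the smaller one. A microbatch knows only directions from earlier rounds, so (P) permits at most one new link per round. Hence $\mathcal E\gtrsim LB^2/R^2$.

**Pipeline delay, for all classes.** Take $s=\lceil P/2\rceil$ and $W=1$, and again choose $\nu$ large. Then $L_s\ge L/2$. Cut each round into $\lceil K/s\rceil\le3K/P$ intervals of at most $s$ steps.

For $i\le s$ we have $\tau_i+1\ge s$. A microbatch therefore knows only directions drawn in earlier intervals, and (P) permits at most one new link per interval. Let $Q$ be the total number of intervals plus one, so that $Q\le4T/P$. Then (6) gives $\mathcal E\gtrsim LP^2B^2/T^2$.

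**Sampling error, for all classes.** Take $s=P$, $\nu=1$, $W=MT$ and $Q=1$. Only $MT$ labels are ever drawn, so the output knows at most $W$ directions. Thus
$$\mathcal E\gtrsim\min\{\sigma B/\sqrt{MT},\ LB^2\}.$$

For each class, the largest of its three lower bounds is at least one third of their sum. Together with Section A.3, this proves Theorem 2. ∎

### A.7 Non-Convex Objectives

*Proof of Proposition 2.* Now $y_n=x_{n-2}$, and between synchronizations $x_n=x_{n-1}-\eta g_n$. Assume $\eta\le\min\{1/(8L),\,1/(8\ell H)\}$.

The function $\chi=F_\delta-f$ is $2L$-smooth, and $|\chi|\le\frac\ell2\|\delta\|_M^2$ by Proposition 1(b). Hence
$$\|\nabla\chi\|^2\le4L(\chi-\inf\chi)\le4L\ell\|\delta\|_M^2.\tag{8}$$
In place of Proposition 1(d), smoothness gives the bound $L^2\|\delta\|_M^2$. Since $L/P\le\ell$, Lemma 1 holds with $L\ell$ in place of $\ell^2$.

Unrolling $x_n^\perp$ to the last reset, as in Section A.3, gives
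$$D\le\eta\Big(H\ell D+\sqrt H\big(\sigma/\sqrt P+\sqrt{L\ell}\,D\big)\Big)\le\frac D4+\eta\sigma\sqrt{H/P}.$$
Thus $D^2\le2\eta^2\sigma^2H/P$.

By smoothness,
$$\mathbb E_nf(\bar x_n)\le f(\bar x_{n-1})-\frac\eta2\Big(\|\nabla f(\bar x_{n-1})\|^2+\|\bar q_n\|^2-\|\bar q_n-\nabla f(\bar x_{n-1})\|^2\Big)+\frac{L\eta^2}2\,\mathbb E_n\|\bar g_n\|^2 .$$
With the convention $\bar g_0=0$, (8) gives
$$\|\bar q_n-\nabla f(\bar x_{n-1})\|^2\le8L\ell\|\delta_n\|_M^2+2L^2\eta^2\|\bar g_{n-1}\|^2 .$$
Sum over $n$. Use $\mathbb E\|\bar g_n\|^2=\mathbb E\|\bar q_n\|^2+\mathbb E\|e_n\|^2$ and $L\eta+2L^2\eta^2\le2L\eta\le1$. With $\alpha=\eta N$, we obtain
$$\frac1N\sum_{n=0}^{N-1}\mathbb E\|\nabla f(\bar x_n)\|^2\le\frac{2\Delta}{\eta N}+\frac{2L\eta\sigma^2}{MP}+9L\ell D^2\le\frac{2\Delta}\alpha+\frac{2L\alpha\sigma^2}{MT}+\frac{18L\ell\alpha^2\sigma^2}{TR}.$$
The claim follows by choosing
$$\alpha=\min\Big\{\frac T{8LP},\ \frac R{8\ell},\ \sqrt{\frac{\Delta MT}{L\sigma^2}},\ \Big(\frac{\Delta TR}{L\ell\sigma^2}\Big)^{1/3}\Big\}.\qquad∎$$
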